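# Quadratic Euclidean matching on rough domains: the cost of a Brownian boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic stochastic bipartite matching of two sets of $N$ points on a planar domain $\Omega$ with a rough boundary. For uniform points under a Brownian path of variance $\sigma^2$ over the unit interval, we prove that the average optimal cost is, for almost every path, asymptotic to $\left(\frac{|\Omega|}{2\pi}+\frac{\sigma^2}{14}\right)\frac{\ln N}{N}$. The electrostatic formula of Caracciolo and Sicuro, with its nearest-neighbor cutoff, gives at least $\sigma^2/4$ in place of $\sigma^2/14$, so it fails at leading order. We also consider bounded connected domains with $\alpha$-Hölder boundary, and Hölder densities bounded away from zero. For $\alpha<1/2$ the largest possible order of the cost is exactly $N^{-(4-\alpha)/(5-3\alpha)}$. The area law $|\Omega|\ln N/(2\pi N)$ holds for $\alpha>1/2$ and can fail for $\alpha=1/2$.

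---

In the *stochastic Euclidean bipartite matching problem*, $2N$ points $\mathbf r_1,\dots,\mathbf r_N,\mathbf b_1,\dots,\mathbf b_N$ are drawn independently from a density $\rho$ on a domain $\Omega$. The *average optimal cost* (aoc) of the quadratic problem is

$$
E_N:=\mathbb E\min_{\pi\in\mathcal S_N}\frac1N\sum_{i=1}^N\|\mathbf b_{\pi(i)}-\mathbf r_i\|^2 .
$$

Ajtai, Komlós and Tusnády [1] found that $E_N$ has order $\ln N/N$ on the square. The constant was predicted in [2] by linearizing the transport problem. Caracciolo and Sicuro [3] extended the linearization to any bounded domain and any density that is positive in its interior. Their formula expresses the aoc through a Neumann Green's function, cut off at the distance between nearest neighbors. On a regular planar domain it leads to the *area law* conjectured by Benedetto and Caglioti [4],

$$
E_N=\frac{|\Omega|}{2\pi}\frac{\ln N}{N}+o\Big(\frac{\ln N}{N}\Big). \tag{1}
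$$

Ambrosio, Stra and Trevisan [5] proved Eq. (1) on the square. Ambrosio, Goldman and Trevisan [6] proved it on bounded connected Lipschitz domains, for Hölder densities bounded away from zero. Xu [7] recently obtained the next term on piecewise smooth convex domains. Some condition such as connectedness is known to be necessary [4]. Less regular domains are listed as an open problem in [6], where a similar asymptotic cost is expected.

In this Letter we determine how far Eq. (1) extends along the Hölder scale, and what replaces it afterwards. The threshold is the exponent $1/2$, the same that Netrusov and Safarov [8] found for Weyl's law with Neumann conditions. At the threshold and below it, however, the cost depends on a length that is absent from the linear theory.

A heuristic argument identifies this length. A rough boundary has teeth of width $w$ and height $h\gg w$, separated by gaps of width about $w$. Each tooth carries an excess mass of order $(wh/N)^{1/2}$. In the electrostatic picture this mass flows along the tooth, at cost $h^2/N$. A matching can also send it across the gap, at cost $w^2(wh/N)^{1/2}$. The second option is cheaper when $Nw^5<h^3$. For $h=\sqrt w$ this means $w<N^{-2/7}$, a scale far above the nearest-neighbor distance $N^{-1/2}$.

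To state the result, take a continuous function $H\colon[0,1]\to(0,\infty)$ and the *graph domain*

$$
\Omega_H:=\{(x,y):0<x<1,\ 0<y<H(x)\}.
$$

A *chord* at height $t$ is a component of $\{x\in(0,1):H(x)>t\}$. Let $\ell(x,t)$ be the length of the chord at height $t$ that contains $x$, and set

$$
T(w):=\iint_{\Omega_H}\frac{H(x)-t}{\ell(x,t)}\,\mathbf 1_{\{\ell(x,t)\ge w\}}\,dx\,dt. \tag{2}
$$

For $w=2^{-k}$, let $V(w):=\sum_I(\operatorname{osc}_IH)^2$, where $I$ runs over the dyadic intervals of length $w$. We call $H$ *critical* if it is $\alpha$-Hölder for every $\alpha<1/2$ and $V$ is bounded. Every $1/2$-Hölder function is critical.

**Theorem 1.** *If $H$ is critical and $\rho$ is uniform on $\Omega=\Omega_H$, then*

$$
NE_N=\frac{|\Omega|}{2\pi}\ln N+2\,T\big(N^{-2/7}\big)+o(\ln N). \tag{3}
$$

We now apply this formula and the bounds behind it. All proofs are in the Supplemental material.

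*Matching problem under a Brownian path.* Let $G$ be the Neumann Green's function of $\Omega$, with $\Delta G=\delta-1/|\Omega|$. For a uniform density, the regularized prediction of [3] can be written as

$$
E_N^{\rm lin}=\frac2N\int_\Omega v_N(\mathbf z)\,d\mathbf z,\qquad
v_N(\mathbf z):=\min_{\mathbf c\in\mathbb R^2}\int_\Omega\Big\|\mathbf 1_{\{\|\mathbf z-\mathbf z'\|>a/\sqrt N\}}\nabla_{\mathbf z}G(\mathbf z,\mathbf z')-\mathbf c\Big\|^2d\mathbf z' . \tag{4}
$$

Here $a>0$ is the regularizing parameter. The minimum over $\mathbf c$ reproduces the subtracted term in their correlation function.

**Theorem 2.** *Let $B$ be a standard Brownian motion, $\sigma>0$, and $H=1+\sigma(B-\min_{[0,1]}B)$. Let $\rho$ be uniform on $\Omega=\Omega_H$. For almost every path,*

$$
\lim_{N\to\infty}\frac{NE_N}{\ln N}=\frac{|\Omega|}{2\pi}+\frac{\sigma^2}{14}, \tag{5}
$$

*whereas, for every fixed $a>0$,*

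$$
\liminf_{N\to\infty}\frac{NE^{\rm lin}_N}{\ln N}\ge\frac{|\Omega|}{2\pi}+\frac{\sigma^2}{4}. \tag{6}
$$

The path is held fixed and only the points are averaged. Thus the quadratic variation of the boundary contributes at the same order as the area. The domain is a Jordan domain with constant density, so it meets the hypotheses of [3].

*Matching problem on Hölder domains.* A bounded connected open set is *of class $C^\alpha$* if, near each boundary point and in suitable orthonormal coordinates, it is the region below the graph of an $\alpha$-Hölder function.

**Theorem 3.** *Let $\Omega\subset\mathbb R^2$ be of class $C^\alpha$, $0<\alpha\le1$, and let $\rho$ be Hölder continuous and bounded away from zero on $\Omega$.*

*(i) If $\alpha>1/2$, Eq. (1) holds.*

*(ii) If $\alpha=1/2$, then $E_N=O(\ln N/N)$. For some such domain, with uniform density, $\liminf NE_N/\ln N>|\Omega|/2\pi$.*

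*(iii) If $\alpha<1/2$, then $E_N=O\big(N^{-\frac{4-\alpha}{5-3\alpha}}\big)$. For each such $\alpha$ there is a domain of class $C^\alpha$, with uniform density, on which $E_N\ge c\,N^{-\frac{4-\alpha}{5-3\alpha}}$ for some $c>0$ and all $N$.*

*Conclusions.* The area law holds well beyond Lipschitz domains, down to the exponent $1/2$ excluded. At that exponent the electrostatic picture still gives the correct contribution from each scale of the boundary, but only for chords longer than $N^{-2/7}$. Below this length the matching crosses the gaps in the domain, which a Neumann condition forbids. We have not identified the next term in Eq. (5).

## Supplemental material

### Notation and known facts

Constants $c,C$ may depend on the domain, the density and fixed parameters, but not on $N$. An event is *overwhelming* if its complement has probability $O(N^{-A})$ for every $A$. Our random variables are polynomially bounded, so such complements are negligible in expectations.

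Let $W$ be the quadratic Wasserstein distance. Let $\rho_{\mathcal R},\rho_{\mathcal B}$ be the two empirical measures and $\varrho:=\rho_{\mathcal R}-\rho_{\mathcal B}$, so that $E_N=\mathbb EW^2(\rho_{\mathcal R},\rho_{\mathcal B})$. Write $\hat\rho_n$ for the empirical measure of $n$ samples of $\rho$, and put $e_n(\rho):=\mathbb EW^2(\hat\rho_n,\rho)$. The uniform probability on a set $D$ is $m_D$.

The functional $W^2$ is homogeneous and subadditive, hence jointly convex. In particular $e_n$ is nonincreasing in $n$. We use three further facts.

**(A)** [6, Theorems 1.1 and 1.2] On a bounded connected Lipschitz domain $D$, with a Hölder density bounded away from zero, $ne_n\sim|D|\ln n/4\pi$ and $nE_n\sim|D|\ln n/2\pi$. We need only squares and triangles.

**(B)** Let $\mathbf S$ be the optimal map from $\rho$ to $\hat\rho_n$. Coupling two samples through independent copies of $\mathbf S$, as in [5], gives

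$$
E_n\le 2e_n-2\|\mathbb E\mathbf S-\mathrm{id}\|^2_{L^2(\rho)}.
$$

**(C)** Put $\|\mu\|_*:=\sup\{\int f\,d\mu:\ f\in C^\infty(\mathbb R^2),\ \|\nabla f\|_{L^2(\Omega)}\le1\}$. This is a Hilbert norm. If $\mu,\nu$ have equal mass and $\nu$ dominates $\kappa$ times Lebesgue measure on $\Omega$, then $W^2(\mu,\nu)\le4\kappa^{-1}\|\mu-\nu\|_*^2$. The factor $4$ can be dropped if $\mu$ obeys the same lower bound. Both statements follow from the Benamou–Brenier formula along the linear interpolation [9], and both hold on an interval as well.

We also record two properties of chords. Suppose $H$ is $\alpha$-Hölder with constant $K$. A chord $J\neq(0,1)$ at height $t$ has an endpoint where $H=t$. Therefore

$$
0<H-t\le\operatorname{osc}_JH\le K|J|^\alpha\quad\text{on }J. \tag{7}
$$

Next, for dyadic $w\le1$,

$$
0\le T(w/2)-T(w)\le C\,V(w). \tag{8}
$$

Indeed, a chord with $w/2\le|J|<w$ contains a point $p\in\frac w4\mathbb Z$. Let $o_p$ be the oscillation of $H$ on $[p-w,p+w]\cap[0,1]$. By Eq. (7), the height of the chord lies in $[H(p)-o_p,H(p)]$, and the mean of $H-t$ over it is at most $o_p$. The difference in Eq. (8) is thus at most $\sum_po_p^2\le CV(w)$.

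### Upper bound on a graph domain

The first lemma exploits jumps across gaps, and it needs no regularity. It is a multiscale argument in the style of [10], on a parabolic grid.

**Lemma 1.** *Let $D=\{0<x<w,\ 0<y<\eta(x)\}$ have positive area, with $\eta$ measurable and $0\le\eta\le h$. Then, with a universal constant,*

$$
n\,e_n(m_D)\le C\big(h^2+w^2\sqrt n\big).
$$

*Proof.* We first show that every bounded probability density $u$ relative to $m=m_D$ satisfies

$$
W^2(um,m)\le4h^2\|u-1\|^2_{L^2(m)}+w^2\|u-1\|_{L^1(m)}. \tag{9}
$$

On each vertical segment, balance the measures $u\,dy$ and $dy$ by adding an atom at $y=0$ to the lighter one. By (C), they can then be coupled at cost at most

$$
4\int_0^{\eta(x)}\Big(\int_y^{\eta(x)}(u-1)\Big)^2dy\le4h^2\int_0^{\eta(x)}(u-1)^2dy .
$$

Integrate over $x$. The parts of $um$ and of $m$ that were coupled to atoms have the same mass, at most $\|u-1\|_{L^1(m)}$. Couple these two parts arbitrarily. A pair at heights $y,y'$ costs at most $w^2+y^2+y'^2$, and the last two terms have already been counted. This proves Eq. (9).

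At level $j$, cut the $w\times h$ box into $2^j$ columns and $4^j$ rows, and intersect with $D$. Each cell is a set of the same type, in a $2^{-j}w\times4^{-j}h$ box, and has at most eight children. Let $\nu_j$ spread the empirical mass of each cell uniformly over that cell.

Given that a cell contains $n'\ge1$ points, the density $u=d\nu_{j+1}/d\nu_j$ satisfies $\mathbb E\|u-1\|^2_{L^2}\le7/n'$ for the uniform probability on the cell. Apply Eq. (9) in each cell with weight $n'/n$. Since $\sum\sqrt{n'}\le8^{j/2}\sqrt n$,

$$
n\,\mathbb EW^2(\nu_{j+1},\nu_j)\le28\,h^22^{-j}+\sqrt7\,w^2\sqrt n\,2^{-j/2}.
$$

Now $\nu_0=m$ and $\nu_j$ tends to the empirical measure. The triangle and Minkowski inequalities conclude the proof. ∎

**Proposition 2.** *Let $H$ be $\alpha$-Hölder for some $\alpha>0$, and let $\rho$ be uniform on $\Omega=\Omega_H$. Let $w=2^{-k}\in[N^{-1/3},N^{-1/6}]$. For every $\varepsilon>0$,*

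$$
Ne_N\le\frac{|\Omega|}{4\pi}\ln N+(1+\varepsilon)T(w)+C_\varepsilon\big(V(w)+N^{2/3}w^{7/3}\big)+o(\ln N).
$$

*Proof. Step 1: cells.* For a dyadic interval $I$ put

$$
b_I:=|I|\big(\lfloor\min\nolimits_IH/|I|\rfloor-1\big).
$$

Then $\min_IH-2|I|<b_I\le\min_IH-|I|$. If $\hat I$ is the parent of $I$, then $b_I-b_{\hat I}$ is a positive multiple of $|I|$.

Fix $j_0\ge1$ such that $b_I>0$ whenever $|I|=2^{-j_0}$. Up to a null set, $\Omega$ is tiled by

- the rectangles $I\times(0,b_I)$ with $|I|=2^{-j_0}$;
- the rectangles $I\times(b_{\hat I},b_I)$ with $w\le|I|<2^{-j_0}$;
- the *caps* $\{x\in I,\ b_I<y<H(x)\}$ with $|I|=w$.

Cut each rectangle into squares of side $|I|$. These squares and the caps are the *cells*. A cell $D$ has a base $I\times\{y_D\}$, a generation $j_D=\log_2(1/|I|)$ and a height $h_D$. It contains the square built on its base, so $|D|\ge w^2\ge N^{-2/3}$.

A cap has $h_D\le\operatorname{osc}_IH+2w$. The cells of generation $j>j_0$ lie within vertical distance $C2^{-\alpha j}$ of the graph. Therefore

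$$
\sum_D|D|\,j_D^4\le C,\qquad\sum_Dh_D^2\le C\,(1+V(w)). \tag{10}
$$

Let $n_D$ be the number of sample points in $D$, and let $\nu:=\sum_D(n_D/N)\,m_D$.

*Step 2: the resistance of a cell.* For $t\le y_D$, all $x\in I$ lie in one chord. Call its length $\ell(t)$, so that $2^{-j_D}\le\ell(t)\le1$, and put $R_D:=\int_0^{y_D}dt/\ell(t)$. By Fubini's theorem,

$$
\sum_D|D|R_D\le\iint_\Omega\int_0^y\frac{\mathbf 1_{\{\ell(x,t)\ge w\}}}{\ell(x,t)}\,dt\,dx\,dy=T(w). \tag{11}
$$

Let $\beta$ be the uniform probability on $(0,1)\times\{0\}$. We claim an estimate of Ahlfors' length–area type:

$$
\|m_D-\beta\|_*\le\sqrt{(1+\varepsilon)R_D}+C_\varepsilon j_D^2+Ch_D|D|^{-1/2}. \tag{12}
$$

Take a smooth $f$ with $\|\nabla f\|_{L^2(\Omega)}\le1$. Projecting $m_D$ vertically onto the base changes the mean of $f$ by at most $h_D|D|^{-1/2}$. The projected density has $L^2(I)$ norm at most $(h_D/|D|)^{1/2}$. By the trace inequality on the square above the base, $f$ differs from its uniform mean on the base by at most $C|I|^{1/2}$ in $L^2(I)$. So that mean is within $Ch_D|D|^{-1/2}$ of $\int f\,dm_D$.

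Since $\ell$ is nonincreasing, there are heights $0=t_0<\dots<t_L=y_D$, with $L\le C_\varepsilon j_D$, such that $\ell$ varies by a factor at most $1+\varepsilon$ on each $(t_{l-1},t_l)$. If $y_D>0$ we can take $t_1\ge2^{-j_0}$, because $y_D\ge2^{-j_0}$ and $\ell=1$ below $\min H$.

Let $J_l$ be the interior of the intersection of the chords containing $I$ at heights $t<t_l$. The rectangles $J_l\times(t_{l-1},t_l)$ are disjoint and lie in $\Omega$. By the Cauchy–Schwarz inequality, the differences between the means of $f$ on their top and bottom sides add up to at most

$$
\Big(\sum_l\frac{t_l-t_{l-1}}{|J_l|}\Big)^{1/2}\le\sqrt{(1+\varepsilon)R_D}.
$$

It remains to pass, at each height $t_l$, from $J_l$ to $J_{l+1}\subset J_l$. Here $J_0:=(0,1)$ and $J_{L+1}:=I$. Join the two by $O(j_D)$ nested intervals with length ratios at most $2$. Each such interval $J$ is a side of a $|J|\times2^{-j_0}|J|$ rectangle in $\Omega$, which lies below it if $l\ge1$ and above it if $l=0$. By the scale-invariant trace inequality, consecutive means differ by at most $C$. This proves Eq. (12).

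The measure $\nu-\rho$ is the centered average of $N$ independent variables, equal to $m_D-\beta$ with probability $|D|/|\Omega|$. Hence

$$
N|\Omega|\,\mathbb E\|\nu-\rho\|_*^2\le\sum_D|D|\,\|m_D-\beta\|_*^2 .
$$

The event $\nu\ge(1-\varepsilon)\rho$ is overwhelming by Chernoff's bound. Combine (C) with Eqs. (10)–(12) and rename $\varepsilon$. This gives

$$
N\,\mathbb EW^2(\nu,\rho)\le(1+\varepsilon)T(w)+C_\varepsilon(1+V(w)). \tag{13}
$$

*Step 3: transport inside the cells.* Let $\mathbf S$ send $\nu$ to the empirical measure, optimally within each cell. Let $\bar{\mathbf S}$ be its expectation given the numbers $n_D$.

A square $D$ with $n$ points contributes on average $|D|\,ne_n^\square$ to $N\|\mathbf S-\mathrm{id}\|_{L^2(\nu)}^2$, where $\square$ refers to the unit square. By (B), it contributes at most $|D|\,n(e_n^\square-E_n^\square/2)$ to $N\|\bar{\mathbf S}-\mathrm{id}\|^2_{L^2(\nu)}$. By (A), uniformly in $n\le N$, these two quantities are at most $(1+o(1))|D|\ln N/4\pi$ and $|D|\,o(\ln N)$.

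By Lemma 1 and Young's inequality, the average contribution of a cap to either quantity is at most

$$
C\big(h_D^2+w^2\sqrt{Nwh_D}\big)\le C\big(h_D^2+N^{2/3}w^{10/3}\big).
$$

There are $1/w$ caps.

Finally, let $\mathbf P$ be the optimal map from $\rho$ to $\nu$. It depends only on the numbers $n_D$. Expand $\|\mathbf S\circ\mathbf P-\mathrm{id}\|_{L^2(\rho)}^2$ and condition on these numbers in the cross term. We obtain

$$
e_N\le\mathbb E\|\mathbf S-\mathrm{id}\|^2_{L^2(\nu)}+(1+\varepsilon)\,\mathbb EW^2(\nu,\rho)+\varepsilon^{-1}\mathbb E\|\bar{\mathbf S}-\mathrm{id}\|^2_{L^2(\nu)}.
$$

Together with Eqs. (10) and (13), this proves the proposition. ∎

### Lower bound from the bulk

Call $(f,g)$ a *dual pair* if $g\ge0$ and

$$
f(\mathbf z)-f(\mathbf z')\le g(\mathbf z)+\|\mathbf z-\mathbf z'\|^2\qquad\text{for all }\mathbf z,\mathbf z'\in\Omega .
$$

Summing over matched points shows that the optimal cost is at least the *value* $\int f\,d\varrho-\int g\,d\rho_{\mathcal R}$.

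The following pair adapts the Dirichlet lower bound of [5, 6]. Let $\rho$ be continuous and positive. Fix $\delta\in(0,1/7)$ and finitely many squares $Q$ with disjoint closures in $\Omega$. Let $\rho_Q^-$ and $\rho_Q^+$ be the infimum and supremum of $\rho$ on $Q$.

Let $\psi_i$ be the normalized sine eigenfunctions of $Q$ with eigenvalues $\lambda_i\le M:=N^{1-\delta}$. They satisfy $\|\nabla^p\psi_i\|_\infty\le C\lambda_i^{p/2}$ for $p\le2$, and $\sum_i\lambda_i^{-1}=|Q|\ln M/4\pi+O(1)$. Put

$$
X_i:=\int_Q\psi_i\,d\varrho,\qquad f_0:=\frac2{\rho_Q^+}\sum_i\frac{X_i\psi_i}{\lambda_i}\quad\text{on }Q,
$$

and $f_0=0$ outside the squares.

At a given point, $\nabla f_0$ is an average of $N$ independent centered variables of size $O(\sqrt M)$ and variance $O(\ln N)$. For $\nabla^2f_0$, both the size and the variance are $O(M)$. Apply Bernstein's inequality on a net of polynomial size. With overwhelming probability, inside the squares,

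$$
\|\nabla f_0\|\le\Lambda_0:=N^{-1/2}\ln^2N,\qquad\|\nabla^2f_0\|\le N^{-\delta/2}\ln^2N .
$$

On this event $f_0$ is globally $\Lambda_0$-Lipschitz. It forms a dual pair with

$$
g_0(\mathbf z):=\tfrac14\operatorname*{ess\,sup}_{\|\mathbf z'-\mathbf z\|\le\Lambda_0}\|\nabla f_0(\mathbf z')\|^2 .
$$

Outside the squares, $g_0$ contributes $O(\Lambda_0^3)=o(1/N)$ on average. Tile each $Q$ by equal squares of side of order $N^{-1/2+\delta/4}$. With overwhelming probability, every tile has $\rho_{\mathcal R}$-mass at most $(1+o(1))\rho_Q^+$ times its area. On a tile, the Hessian bound gives

$$
\sup2\sqrt{g_0}\le\inf\|\nabla f_0\|+CN^{-1/2-\delta/4}\ln^2N .
$$

Therefore

$$
\int_Qg_0\,d\rho_{\mathcal R}\le\frac{1+o(1)}{\rho_Q^+}\sum_i\frac{X_i^2}{\lambda_i}+o\Big(\frac1N\Big),\qquad\int_Qf_0\,d\varrho=\frac2{\rho^+_Q}\sum_i\frac{X_i^2}{\lambda_i}.
$$

Moreover $N\,\mathbb EX_i^2\ge2\rho_Q^--2(\int_Q\psi_i\rho)^2$, and the subtracted terms have a bounded sum by Bessel's inequality. So $N$ times the mean value of $(f_0,g_0)$ is at least

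$$
(1-\delta-o(1))\,\frac{\ln N}{2\pi}\sum_Q\frac{\rho_Q^-}{\rho_Q^+}|Q|. \tag{14}
$$

The sum can be made arbitrarily close to $|\Omega|$.

### Lower bound from the boundary, and proof of Theorem 1

Let $H$ be critical and $\rho$ uniform. Take $\alpha<1/2$, and let $K>0$ be an $\alpha$-Hölder constant of $H$.

*A family of chords.* Let $\tau>0$ and $0<w<w_1<1$. Let $\mathcal J$ be the family of chords $J$ with $w\le|J|<w_1$ whose height $t_J$ lies in $t_0+\tau\{0,1,2,\dots\}$. Define

$$
\varphi_J(x,y):=\mathbf 1_J(x)\min\{(y-t_J-\tau)_+,\tau\},\qquad A_J:=\int_J(H-t_J-3\tau)_+\,dx .
$$

For a suitable shift $t_0\in(0,\tau)$,

$$
\sum_{J\in\mathcal J}\frac{\tau A_J}{|J|}\ge T(w)-T(w_1)-C\tau w^{\alpha-1}. \tag{15}
$$

Indeed, the average of the left side over $t_0$ is $\iint_\Omega(H-t-3\tau)_+\,\ell^{-1}\mathbf 1_{\{w\le\ell<w_1\}}$. By Eq. (7), the set $\{\ell<s\}$ has area at most $Ks^\alpha$ for $s\le1$. A dyadic sum then gives $\iint_\Omega\ell^{-1}\mathbf 1_{\{w\le\ell<w_1\}}\le Cw^{\alpha-1}$, and Eq. (15) follows.

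*Parameters.* Choose

$$
w=N^{-2/7+\delta},\qquad w_1=N^{-\delta},\qquad\tau=w^{1-\alpha},\qquad\Lambda=w^{(\alpha-1)/2}N^{-1/2}\ln^2N .
$$

At $\alpha=1/2$ we would have $\Lambda/\tau^{2/\alpha-1}=N^{-7\delta/4}\ln^2N$. We can therefore fix $\alpha<1/2$ so close to $1/2$ that

$$
\Lambda=o(\tau^{2/\alpha-1}),\quad\text{and in particular }\Lambda=o(\tau). \tag{16}
$$

Set

$$
X_J:=\int\varphi_J\,d\varrho,\qquad c_J:=\frac{2|\Omega|X_J}{\tau|J|},\qquad f_1:=\sum_Jc_J\varphi_J .
$$

We have $0\le\varphi_J\le\tau$, and the support of $\varphi_J$ in $\Omega$ has area at most $K|J|^{1+\alpha}$. By Bernstein's inequality, with overwhelming probability $|X_J|\le C\tau|J|^{(1+\alpha)/2}N^{-1/2}\ln N$ for all $J$. Then $|c_J|\le\Lambda$. Hence $f_1(x,\cdot)$ is $\Lambda$-Lipschitz on all of $\mathbb R$, since at each height at most one term has a nonzero slope.

*The dual pair.* On this event, $f_1$ forms a dual pair with

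$$
g_1:=\frac14\sum_Jc_J^2\,\mathbf 1_{J\times[t_J+\tau-\Lambda,\ t_J+2\tau+\Lambda]} .
$$

To check this, take $(x,y),(x',y')\in\Omega$ and put $r=|x-x'|$. Between $x$ and $x'$ we have $H>y'-Kr^\alpha$. So $x$ and $x'$ belong to the same chords at all heights up to $y'-Kr^\alpha$. There are two cases.

Suppose $Kr^\alpha\le\tau$. Only chords with $t_J<y'-\tau$ contribute at height $y'$, so $f_1(x',y')=f_1(x,y')$. The quantity $f_1(x,y)-f_1(x,y')-(y-y')^2$ is nonpositive unless $|y-y'|\le\Lambda$. In that case it is at most a quarter of the largest squared slope between $y$ and $y'$, hence at most $g_1(x,y)$.

Suppose $Kr^\alpha>\tau$. The functions $f_1(x,\cdot)$ and $f_1(x',\cdot)$ agree up to height $y'-Kr^\alpha$. Therefore

$$
f_1(x,y)-f_1(x',y')\le\Lambda|y-y'|+2\Lambda Kr^\alpha\le(y-y')^2+3\Lambda Kr^\alpha .
$$

Since $r^{2-\alpha}\ge c\,\tau^{2/\alpha-1}$, Eq. (16) makes the last term at most $r^2$ for large $N$.

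*Its value.* Each rectangle in the definition of $g_1$ has area $(1+o(1))\tau|J|$, and $\tau|J|\ge N^{-4/7}$. With overwhelming probability, each has $\rho_{\mathcal R}$-mass at most $(1+o(1))\tau|J|/|\Omega|$. The value of $(f_1,g_1)$ is then at least

$$
(1-o(1))\,|\Omega|\sum_J\frac{X_J^2}{\tau|J|}.
$$

The function $\varphi_J$ equals $\tau$ on a set of area at least $A_J$, and its support has area $o(1)$. Hence $N\,\mathbb EX_J^2=2\operatorname{Var}_\rho\varphi_J\ge(2-o(1))\tau^2A_J/|\Omega|$.

Since $V$ is bounded, Eq. (8) gives $T(s')-T(s)\le C(1+\ln(s/s'))$ for $s'<s\le1$. By Eq. (15), $N$ times the mean value of $(f_1,g_1)$ is at least

$$
2\,T(N^{-2/7})-C\delta\ln N-o(\ln N), \tag{17}
$$

with $C$ independent of $\delta$.

*Proof of Theorem 1.* By Eq. (7), $f_1$ is supported within $Kw_1^\alpha$ of the graph. For large $N$, the supports of $f_0$ and $f_1$ are therefore at distance at least some $c>0$. Both functions tend to zero uniformly, so pairs of points at distance at least $c$ impose no constraint. For closer pairs, one of the two functions vanishes at both points. Thus $(f_0+f_1,g_0+g_1)$ is a dual pair.

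Add Eqs. (14) and (17), let the squares exhaust $\Omega$, and let $\delta\to0$. This gives the lower bound in Eq. (3).

For the upper bound, use $E_N\le2e_N$ and Proposition 2 with $w$ within a factor $2$ of $N^{-2/7}$. Then $V(w)+N^{2/3}w^{7/3}=O(1)$, and $T(w)=T(N^{-2/7})+O(1)=O(\ln N)$. Let $\varepsilon\to0$. ∎

### Evaluation of the cost under a Brownian path

*Proof of Eq. (5).* The variable $V(2^{-k})$ is a sum of $2^k$ independent terms, each distributed as $2^{-k}\sigma^2(\operatorname{osc}_{[0,1]}B)^2$. Its mean is constant and its variance is $O(2^{-k})$. By the Borel–Cantelli lemma and the Hölder regularity of $B$, the function $H$ is almost surely critical.

Extend $B$ to a two-sided Brownian motion. Let $\lambda(x,s)$ be the length of the component of $\{\sigma B>\sigma B(x)-s\}$ that contains $x$. It is the sum of two independent hitting times of a level at distance $s/\sigma$. So it has the law of $4s^2/(\sigma^2Z^2)$, with $Z$ a standard Gaussian variable. Put

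$$
Y_k(x):=\int_0^\infty\frac{s}{\lambda(x,s)}\,\mathbf 1_{\{2^{-k-1}\le\lambda(x,s)<2^{-k}\}}\,ds .
$$

By Fubini's theorem,

$$
\mathbb EY_k(x)=\mathbb E\int_0^\infty\frac{\sigma^2Z^2}{4s}\,\mathbf 1_{\{2^{-k-1}\le4s^2/(\sigma Z)^2<2^{-k}\}}\,ds=\frac{\sigma^2\ln2}8 .
$$

The variable $Y_k(x)$ depends only on the increments of $B$ on $[x-2^{-k},x+2^{-k}]$. It is at most $2^k$ times the squared oscillation of $\sigma B$ there, so its second moment is bounded uniformly in $k$. It follows that $\int_0^1Y_k\,dx$ has variance $O(2^{-k})$.

This integral equals $T(2^{-k-1})-T(2^{-k})$, except for the contribution of those $x$ within $2^{-k}$ of $0$ or $1$. By the same oscillation bound, that contribution has mean $O(2^{-k})$ in both expressions. The Borel–Cantelli lemma gives $T(2^{-k-1})-T(2^{-k})\to\sigma^2\ln2/8$ almost surely. Hence

$$
T(w)\sim\frac{\sigma^2}8\ln\frac1w\qquad(w\to0). \tag{18}
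$$

Theorem 1 now gives Eq. (5), because $2\cdot\frac18\cdot\frac27=\frac1{14}$. ∎

*Proof of Eq. (6).* Poincaré's inequality holds on bounded connected domains with continuous boundary, so $G$ is well defined. The difference between $\nabla_{\mathbf z}G(\mathbf z,\mathbf z')$ and $(\mathbf z-\mathbf z')/(2\pi\|\mathbf z-\mathbf z'\|^2)$ is locally bounded in $\Omega\times\Omega$. The latter kernel is orthogonal to constants on annuli centered at $\mathbf z$. Restricting Eq. (4) to such an annulus gives

$$
v_N(\mathbf z)\ge(1-o(1))\frac{\ln N}{4\pi},\quad\text{uniformly on compact subsets of }\Omega. \tag{19}
$$

Near the graph, use the family $\mathcal J$ with $\tau=a/\sqrt N$, $w=N^{-1+\delta}$ and $w_1=N^{-\delta}$. Take $\alpha$ so close to $1/2$ that $\tau w^{\alpha-1}\to0$. Fix a disc $U$ with closure in $\Omega$. For $J\in\mathcal J$ with $A_J>0$, let

$$
S_J:=\Omega\cap\big(J\times(t_J+\tau,t_J+2\tau)\big),\qquad P_J:=\Omega\cap\big(J\times(t_J+3\tau,\infty)\big).
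$$

Put $\chi:=\mathbf 1_{P_J}/A_J-\mathbf 1_U/|U|$ and $u:=\int G(\cdot,\mathbf z')\chi(\mathbf z')\,d\mathbf z'$. Then $u$ is the weak Neumann solution of $\Delta u=\chi$.

The function $\varphi_J$ lies in $H^1(\Omega)$, with gradient $(0,\mathbf 1_{S_J})$. Testing the equation with it gives $\int_{S_J}\partial_yu=-\tau$. Since $|S_J|\le\tau|J|$, we get $\int_{S_J}\|\nabla u\|^2\ge\tau/|J|$.

The function $\chi$ has mean zero and vanishes within distance $\tau$ of $S_J$. For $\mathbf z\in S_J$, the Cauchy–Schwarz inequality therefore gives

$$
v_N(\mathbf z)\ge\frac{\|\nabla u(\mathbf z)\|^2}{\|\chi\|_{L^2}^2}=(1-o(1))\,A_J\|\nabla u(\mathbf z)\|^2 .
$$

The sets $S_J$ are disjoint and eventually avoid any given compact subset of $\Omega$. By Eqs. (15) and (18), they contribute at least $(1-2\delta-o(1))\frac{\sigma^2}8\ln N$ to $\int v_N$. Add the contribution of Eq. (19), exhaust $\Omega$, and let $\delta\to0$. ∎

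### Evaluation of the cost on Hölder domains

*Upper bounds on graph domains.* Let $H$ be $\alpha$-Hölder and $\rho$ uniform. Then $V(w)\le K^2w^{2\alpha-1}$. By Eq. (8), $T(w)$ is $O(1)$, $O(\ln\frac1w)$ or $O(w^{2\alpha-1})$, according as $\alpha$ is above, equal to or below $1/2$.

Use Proposition 2 with $w$ of order $N^{-2/7}$ in the first two cases, and of order $N^{-1/(5-3\alpha)}$ in the third. We obtain

$$
Ne_N\le\begin{cases}(1+o(1))\,|\Omega_H|\ln N/4\pi,&\alpha>1/2,\\ C\ln N,&\alpha=1/2,\\ C\,N^{(1-2\alpha)/(5-3\alpha)},&\alpha<1/2.\end{cases} \tag{20}
$$

To patch graph domains together we need a comparison principle.

**Lemma 3.** *Let $\mu,m$ be compactly supported probability measures with $\kappa m\le\mu\le m/\kappa$, where $0<\kappa\le1/2$. Then $e_N(\mu)\le16\kappa^{-4}e_N(m)$.*

*Proof.* For $0<\theta\le1$, subadditivity gives $W(\nu,\mu+\theta(\nu-\mu))\le\sqrt{1-\theta}\,W(\nu,\mu)$. Absorbing this term in the triangle inequality, a device used in [11], gives

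$$
W(\nu,\mu)\le2\theta^{-1}W(\mu+\theta(\nu-\mu),\mu). \tag{21}
$$

Write $m=\kappa\mu+(1-\kappa)\mu'$ and draw $N$ points from this mixture. Let $n=sN$ be the number that come from $\mu$. Put

$$
m_s:=s\mu+(1-s)\mu',\qquad\tilde m_s:=s\hat\mu_n+(1-s)\mu' .
$$

Both are conditional expectations of $\hat m_N$. By convexity and the triangle inequality, $\mathbb EW^2(\tilde m_s,m_s)\le4e_N(m)$.

Also $\kappa^2m_s\le\kappa m\le\mu$. For $n\ge1$, apply Eq. (21) with $\nu=\hat\mu_n$ and $\theta=\kappa^2s$, and leave the common part $\mu-\kappa^2m_s$ in place. This gives $s^2W^2(\hat\mu_n,\mu)\le4\kappa^{-2}W^2(\tilde m_s,m_s)$. Take expectations, using $e_n\ge e_N$ and $\mathbb Es^2\ge\kappa^2$. ∎

*Proof of Theorem 3, general bounds.* Cover $\partial\Omega$ by $q$ open rectangular charts. In each chart take the caps of one small fixed width, as in Proposition 2. Each cap is a rescaled graph domain, and their total area tends to zero with the width.

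Up to a null set, the caps cover a neighborhood of $\partial\Omega$ in $\Omega$, with multiplicity at most $q$. The rest of $\Omega$ is bounded by finitely many segments, so it can be cut into finitely many triangles.

Restrict $\rho$ to each triangle, and $\rho$ divided by the multiplicity to each cap. After normalization, this writes $\rho$ as a finite mixture $\sum_ip_i\rho_i$. On a cap, $\rho_i$ is comparable to the uniform law, with a constant that depends only on $q$ and $\rho$.

Let $n_i$ sample points come from $\rho_i$, and put $\nu=\sum_i(n_i/N)\rho_i$. Poincaré's inequality and (C) give $\mathbb EW^2(\nu,\rho)\le C\,\mathbb E\|\nu-\rho\|^2_{L^2}\le C/N$. By subadditivity and the triangle inequality, as in [6],

$$
Ne_N(\rho)\le(1+\varepsilon)\sum_i\max_{n\le N}n\,e_n(\rho_i)+C_\varepsilon .
$$

Apply (A) to the triangles, and Lemma 3 with Eq. (20) to the caps. Since $E_N\le2e_N$, the upper bounds in (ii) and (iii) follow.

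For $\alpha>1/2$, the caps contribute to $\limsup Ne_N/\ln N$ at most a constant times their total area, and this constant does not depend on their width. Letting the width and $\varepsilon$ tend to zero gives the upper bound in (i). The lower bound in (i) is Eq. (14).

*Proof of Theorem 3, examples.* Let $0<\alpha\le1/2$ and $\zeta(x):=\operatorname{dist}(x,\mathbb Z)$. As in the spectral examples of [8], we put teeth at every scale. For a large integer $b$, take the $\alpha$-Hölder Takagi function

$$
H(x)=1+\sum_{i\ge0}b^{-\alpha i}\zeta(b^ix).
$$

Let $w=b^{-k}$ and $h=w^\alpha$, and let $I$ be an interval between consecutive points of $w\mathbb Z$. The terms with $i<k$ oscillate by at most $h/(b^{1-\alpha}-1)$ on $I$. The terms with $i>k$ add up to at most $h/(b^\alpha-1)$. So for large $b$ there are constants $L_I$ with

$$
|H(x)-L_I-h\,\zeta(x/w)|\le h/100\quad\text{on }I. \tag{22}
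$$

Suppose $\alpha=1/2$. For $t-L_I\in(h/4,3h/10)$, the chord through the midpoint of $I$ lies in $I$ and has length in $(w/5,w)$. The mean of $H-t$ over it is at least $ch$. Thus $T(w/b)-T(w)\ge ch^2/w=c$ for every $k$, and $T(w)\ge c\ln(1/w)$ for small $w$. Theorem 1 gives the strict inequality in (ii).

Suppose $\alpha<1/2$. It suffices to treat large $N$. Choose the largest $k$ with $Nw^{5-3\alpha}\ge1$, and note that $Nwh\ge1$. Put

$$
\varphi_I:=\mathbf 1_I(x)\,(y-L_I-h/4)_+,\qquad X_I:=\int\varphi_I\,d\varrho .
$$

By Eq. (22), on $\Omega$ we have $0\le\varphi_I\le h$, and $\varphi_I\ge h/10$ on a set of area at least $wh/125$. The support of $\varphi_I$ has area at most $wh$ and lies at horizontal distance at least $w/5$ from the endpoints of $I$.

Hence $\mathbb EX_I^2\ge ch^3w/N$. Because $Nwh\ge1$, we also have $\mathbb EX_I^4\le C(\mathbb EX_I^2)^2$. Hölder's inequality then gives $\mathbb E|X_I|\ge c\,(h^3w/N)^{1/2}$.

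For a constant $c_0\le1/50$, set

$$
\Lambda:=c_0\sqrt{\frac h{wN}}\le\frac{w^2}{50h},\qquad f:=\Lambda\sum_I\operatorname{sign}(X_I)\,\varphi_I,\qquad g:=\frac{\Lambda^2}4\sum_I\mathbf 1_{\{x\in I,\ y>L_I\}} .
$$

This is a dual pair. Within one column, $f$ is a $\Lambda$-Lipschitz function of $y$ that vanishes below $L_I+h/4$, and $\Lambda\le h/4$. For points in different columns, either $f$ vanishes at both, or their squared distance is at least $w^2/25\ge2\Lambda h$.

The support of $g$ in $\Omega$ has area at most $h$. Taking the mean value of the pair,

$$
E_N\ge\frac{c\Lambda}{w}\sqrt{\frac{h^3w}N}-C\Lambda^2h=(c\,c_0-Cc_0^2)\,\frac{w^{2\alpha-1}}N .
$$

Choose $c_0$ small. Since $w<bN^{-1/(5-3\alpha)}$, the right side is at least $c\,N^{-(4-\alpha)/(5-3\alpha)}$. ∎
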